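# The Limits of Unbiased Information Packets under Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Procaccia measure the bias of an information packet by the intercept of a regression line. They show that choosing $m$ out of $km$ random sources brings it down to about $1/k$. They leave nonlinear regression open, suggesting that a fitted curve $f$ be judged by comparing $f(x)$ with $-f(-x)$. We determine how far selection can go under this criterion when $f$ is fitted by kernel ridge regression. We assume Gaussian noise and an evidence density bounded above and below on a cube, and we keep $m$ and the ridge parameter fixed. For scalar evidence and smooth translation-invariant kernels, such as the Gaussian, we find the exact exponent for every $m\ge2$: the optimal bias is $k^{-\gamma+o(1)}$, where

$$\gamma=\max_{r\in\mathbb N}\frac{2rm}{m+r(r+1)}\approx\sqrt m-\frac12 .$$

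For $d$-dimensional evidence and large $m$, we determine the exponent to within an additive error smaller than one; it has order $m^{1/(d+1)}$. The exponent stays bounded in $m$ for Matérn kernels of integer order, and it is exactly one if the selected evidence values must be well separated.

## 1. Introduction

The members of a citizens' assembly have time to read only a few documents, and organizers promise that these will be balanced. Halpern and Procaccia, in *Unbiased Information Packets*, give this promise a mathematical form. A source is a point $(x,y)$, where $x$ is the strength of its evidence and $y$ is the strength of its support for a proposal. The bias of a packet of sources is the absolute intercept of their least squares line.

Their main theorem concerns a pool of $km$ sources drawn from an unbiased linear model. The procedure $F^{min}$ splits the pool into $k$ packets of size $m$ and keeps the best one. Its bias is about $1/k$, whereas that of the whole pool is about $1/\sqrt k$. They show that this analysis of $F^{min}$ is tight, and they observe experimentally that the optimal procedure $F^{opt}$ does much better.

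A line, however, detects only one kind of slant. A packet can have intercept zero even though it greets favorable evidence with enthusiasm and equally strong unfavorable evidence with indifference. Halpern and Procaccia pose nonlinear regression as an open problem and propose to aggregate the discrepancy between $f(x)$ and $-f(-x)$ over $x$. They also leave multi-dimensional evidence open. Under their proposal, being unbiased amounts to infinitely many equations, and a packet has only $m$ sources with which to meet them. This leads to our question:

> *If an entire regression curve has to be even-handed, how small can selection make the bias?*

### 1.1. Overview of Our Model and Results

We fit $f$ by kernel ridge regression and define the bias as a weighted root mean square of $(f(x)+f(-x))/2$. For an affine $f$ this is the absolute intercept. Evidence has a density bounded above and below on $[-1,1]^d$, noise is Gaussian, and kernels are translation invariant with a spectral density. All parameters other than $k$ are fixed. Informally, the *exponent* is $\gamma$ if the best packet has bias $k^{-\gamma+o(1)}$.

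There are about $k^m$ packets, which suggests an exponent of $m$. On the other hand, the fitted curve has $m$ coefficients, and making all of them small gives an exponent of only one. Our main result (Theorems 1 and 2) shows that the truth lies in between. For $d=1$ and every smooth kernel, the exponent is exactly

$$\gamma_1(m)=\max_{r\in\mathbb N}\frac{2rm}{m+r(r+1)}=\sqrt m-\frac12+o(1).$$

No kernel, smooth or not, has a larger exponent. For the packet sizes $m=3,10,20$ used in the experiments of Halpern and Procaccia, the values are $4/3$, $30/11$ and $4$. For smooth kernels in dimension $d$ and large $m$, our bounds on the exponent differ by less than one, and both equal

$$\frac{\big(2(d+1)!\,m\big)^{1/(d+1)}}{d+1}+O(1).$$

The guarantee for $F^{min}$ does not survive the move to kernels. For a symmetric model with $d=1$ and $m\ge3$, its packet is polynomially *more* biased than the whole pool (Corollary 1).

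The growth of the exponent comes from cancellation among sources with nearly equal evidence, and two further results show what this requires. For Matérn kernels of integer order $p$, the exponent never exceeds $\max\{1,2p/d-1/2\}$, and it approaches this value as $m$ grows (Theorem 3). If the evidence values in a packet must be a small fixed distance apart, the exponent is exactly one for every kernel and every $m$ (Theorem 4).

### 1.2. Related Work

The closest work is that of Halpern and Procaccia. We know of no earlier bounds for their nonlinear criterion.

Estimating the best of many overlapping subsets through first and second moments is standard in random number partitioning (Karmarkar et al., 1986). There one has to make a single number small. Here one has to make a function small, and the number of effective constraints is itself a quantity to be optimized.

The probability that a *single* packet has small bias is governed by what singular learning theory calls a Vandermonde matrix-type singularity. Aoyagi (2009; 2010) computed log canonical thresholds of such singularities for scalar inputs. The one-dimensional estimate (8) below is an instance of this phenomenon. We give a short direct proof of it and do not claim its exponent as new. For several inputs, Kurumadani (2026) bounds such thresholds from above through a count of monomials similar to ours. This corresponds to bounding the probability from below, whereas Theorem 2 needs the opposite direction. These papers do not consider selection from a pool.

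Several of our tools have known antecedents. Lemma 6 is a nonconcentration inequality of the kind developed by Gressman (2019), and our proof uses the classical device of placing interpolation nodes on successive hyperplanes (Radon, 1948). Lemma 7 combines a maximum-determinant basis with the sample compression argument of Littlestone & Warmuth (1986). Lemma 4 uses the idea behind Kergin interpolation (Kergin, 1980).

## 2. Terminology

**Sources.** Fix $d\ge1$ and $m\ge2$, and let $\Omega=[-1,1]^d$. The pool consists of $km$ i.i.d. sources $(X_i,Y_i)$. The evidence $X_i$ has a density on $\Omega$ lying between two positive constants. Given $X_i$, the support $Y_i$ has law $\mathcal N(f^\star(X_i),\sigma^2)$, where $\sigma>0$ and $f^\star:\Omega\to\mathbb R$ is bounded and measurable. A *packet* is a set of $m$ sources, which we write as $(x_1,y_1),\dots,(x_m,y_m)$ in their order in the pool.

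**Kernels.** A *kernel* is a function $K(x)=\int e^{\mathrm i\omega\cdot x}\kappa(\omega)\,d\omega$, where $\kappa$ is an even probability density on $\mathbb R^d$. Thus $K$ is continuous and even, and $|K|\le K(0)=1$. We call $K$ *$t$-smooth* if

$$\int(1+|\omega|)^{2t}\kappa(\omega)^2\,d\omega<\infty,$$

and *smooth* if this holds for all $t$. Gaussian kernels are smooth. The *Matérn kernel of order* $p>d/2$ has $\kappa(\omega)\propto(1+|\omega|^2)^{-p}$ and is $t$-smooth for $t<2p-d/2$.

**Regression and bias.** Fix $\eta>0$, and let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For a set $S$ of sources, $f_S$ minimizes $|S|^{-1}\sum_{(x,y)\in S}(f(x)-y)^2+\eta\|f\|_{\mathcal H}^2$. For a packet,

$$f_S=\sum_{i=1}^m\alpha_iK(\cdot-x_i),\qquad \alpha=Ay,\qquad A=(G+m\eta I)^{-1},\qquad G_{ij}=K(x_i-x_j).$$

The eigenvalues of $A$ lie between $1/(m+m\eta)$ and $1/(m\eta)$.

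Let $w$ be a bounded probability density that is bounded away from zero on a neighborhood of $\Omega$, for example a Gaussian density. Define

$$\mathsf{bias}(S)=\left(\int\Big(\frac{f_S(x)+f_S(-x)}2\Big)^2w(x)\,dx\right)^{1/2}.$$

For a packet, this can be written as

$$\mathsf{bias}(S)=\|K*\nu_S\|_{L^2(w)},\qquad \nu_S=\frac12\sum_{i=1}^m\alpha_i(\delta_{x_i}+\delta_{-x_i}).\tag{1}$$

We write $\mathrm{OPT}$ for the smallest bias of any packet, $\mathrm{MIN}$ for the smallest bias among the $k$ consecutive blocks of size $m$, and $\mathrm{ALL}$ for the bias of the whole pool. The first two are the biases achieved by $F^{opt}$ and $F^{min}$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $k\to\infty$. The positive constants $c,C$ may depend on any fixed parameter, but not on $k$, the sample, or the threshold $\delta$.

**The exponent.** List the monomials of even total degree in $d$ variables as $x^{J_1}=1,x^{J_2},\dots$, in order of nondecreasing degree $|J_j|$. Set $\mathsf{cost}(r)=|J_1|+\dots+|J_r|$ for integers $r\ge1$, and interpolate linearly between integers. Define $\rho>1$ and $\gamma_d(m)$ by

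$$\mathsf{cost}(\rho)=dm,\qquad \gamma_d(m)=m/\rho .$$

For $d=1$ we have $\mathsf{cost}(r)=r(r-1)$ at integers. The inverse of $\mathsf{cost}$ is concave and piecewise linear, so $\rho=\min_{r\in\mathbb N}(m+r(r+1))/(2r)$. This gives the formula for $\gamma_1(m)$ in Section 1.1.

For even $t$, let $r_t$ be the number of indices $j$ with $|J_j|\le t$. Let $T$ be the even integer with $r_{T-2}<\rho\le r_T$. There are $\binom{j+d-1}{d-1}$ monomials of degree $j$, so

$$r_t=\frac{t^d}{2\,d!}\big(1+O(1/t)\big),\qquad \mathsf{cost}(r_t)=\frac{d\,t^{d+1}}{2(d+1)!}\big(1+O(1/t)\big).\tag{2}$$

Hence, for fixed $d$ and $m\to\infty$,

$$T=\big(2(d+1)!\,m\big)^{1/(d+1)}+O(1),\qquad \gamma_d(m)=\frac{T}{d+1}+O(1).\tag{3}$$

## 3. Theoretical Analysis

Both bounds go through the *even moments* $\sum_i\alpha_ix_i^{J_j}$ of a packet. For the upper bound we choose sources near the origin, where the high moments are automatically small, and search for a packet whose low moments cancel. For the lower bound we show that small bias forces small moments, and then we estimate how unlikely small moments are.

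### 3.1. Upper Bound

**Theorem 1.** *For every smooth kernel and all $d\ge1$, $m\ge2$ and $\varepsilon>0$, w.h.p. $\mathrm{OPT}\le k^{-\gamma_d(m)+\varepsilon}$.*

Each coefficient $\alpha_i$ depends on the whole packet, so the moments are not subset sums of quantities attached to individual sources. The first of our three lemmas deals with this dependence.

**Lemma 1.** *Let $t>0$, let $r$ be the number of indices $j$ with $|J_j|<t$, and let $Q=\sum_{j\le r}(t-|J_j|)$. Suppose that $r\le m$, and let $h=k^{-a}$ with $0<a<m/(dm+Q)$. Then w.h.p. some packet has all its evidence in $h\Omega$ and satisfies $|\sum_i\alpha_ix_i^{J_j}|\le h^t$ for all $j\le r$.*

*Proof.* For a packet, put $u_i=x_i/h$, and let $\Phi$ be the $r\times m$ matrix with entries $\Phi_{ji}=u_i^{J_j}$. A *leading minor* is a minor formed from the first $\ell$ rows and any $\ell$ columns, for some $\ell\le r$.

Each leading minor of $\Phi$ is a nonzero polynomial in $(u_1,\dots,u_m)$, because the terms of its Leibniz expansion are distinct monomials. So, for some $c_0>0$, the set $U\subseteq\Omega^m$ on which all leading minors have absolute value at least $c_0$ has positive volume. Call a packet *good* if $u\in U$ and

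$$|(\Phi Ay)_j|\le h^{t-|J_j|}\qquad(j\le r).\tag{4}$$

A good packet has the required properties.

We first show that multiplication by $A$ preserves the bound on leading minors. As $h\to0$, uniformly over $u\in\Omega^m$, we have $G\to\mathbf 1\mathbf 1^\top$ and therefore

$$A\to A_0=\frac1{m\eta}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{m+m\eta}\Big).$$

The first row of $\Phi$ is $\mathbf 1^\top$. Thus $m\eta\,\Phi A_0$ arises from $\Phi$ by subtracting multiples of the first row from the other rows and then multiplying the first row by $\eta/(1+\eta)$. It follows that, for large $k$ and all $u\in U$, the entries of $\Phi A$ are bounded and its leading minors have absolute value at least $c$.

Let $Z$ be the number of good packets, and define

$$N_\ell=(kh^d)^\ell\prod_{j\le\min(\ell,r)}h^{t-|J_j|}\qquad(0\le\ell\le m).$$

A given packet has $u\in U$ with probability at least $ch^{dm}$. Given such evidence, $\Phi Ay$ is Gaussian with bounded mean. Its covariance is bounded, and by the Cauchy–Binet formula the determinant of the covariance is at least $c$. Its density on $[-1,1]^r$ is therefore at least $c$. Since there are at least $k^m$ packets, $\mathbb EZ\ge cN_m$.

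Now take packets $S,S'$ with $|S'\setminus S|=\ell\ge1$, and let $\ell'=\min(\ell,r)$. Condition on all evidence, and on all support values except those of $\ell'$ sources in $S'\setminus S$. This determines whether $S$ is good.

If the rescaled evidence of $S'$ lies in $U$, then the first $\ell'$ coordinates of its vector $\Phi Ay$ form an affine function of the remaining $\ell'$ independent Gaussians. The determinant of this function is a leading minor of $\Phi A$. So $S'$ satisfies (4) with conditional probability at most $C\prod_{j\le\ell'}h^{t-|J_j|}$. Moreover, the $\ell$ new sources have evidence in $h\Omega$ with probability at most $Ch^{d\ell}$, independently of $S$. Hence

$$\Pr[S\text{ and }S'\text{ are good}]\le C\Pr[S\text{ is good}]\,k^{-\ell}N_\ell .$$

For each $S$ there are at most $Ck^\ell$ such packets $S'$, and disjoint packets are independent. Therefore $\operatorname{Var}Z\le C\,\mathbb EZ\sum_{\ell=0}^{m-1}N_\ell$.

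The ratios $N_\ell/N_{\ell-1}$ are nondecreasing in $\ell$, and $N_0=1$. So $N_\ell\le N_m^{\ell/m}$. As $N_m=k^{m-a(dm+Q)}\to\infty$, Chebyshev's inequality gives $\Pr[Z=0]\le CN_m^{-1/m}\to0$. □

**Lemma 2.** *Let $t,r,Q$ be as in Lemma 1, with $r\le m$. If $K$ is $t$-smooth, then for every $\varepsilon>0$, w.h.p. $\mathrm{OPT}\le k^{-mt/(dm+Q)+\varepsilon}$.*

*Proof.* Take the packet $S$ given by Lemma 1. W.h.p. every source in the pool has $|Y_i|\le\log k$, so $\|\alpha\|_1\le C\log k$.

Let $P$ consist of the terms of degree less than $t$ in the Taylor series of the cosine. Then $|\cos z-P(z)|\le C|z|^t$ for all real $z$. The sum $\sum_i\alpha_iP(\omega\cdot x_i)$ is a linear combination of the first $r$ even moments, with coefficients bounded by $C(1+|\omega|)^t$. Consequently,

$$\Big|\sum_i\alpha_i\cos(\omega\cdot x_i)\Big|\le C(1+|\omega|)^th^t\log k .$$

By (1), the boundedness of $w$, and Plancherel's theorem,

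$$\mathsf{bias}(S)^2\le C\int\Big(\sum_i\alpha_i\cos(\omega\cdot x_i)\Big)^2\kappa(\omega)^2\,d\omega\le Ch^{2t}\log^2k .$$

Taking $a$ close enough to $m/(dm+Q)$ proves the claim. □

**Lemma 3.** *Fix any kernel, $m$ disjoint balls in $\Omega$, and $\varepsilon>0$. W.h.p. some packet has one evidence value in each ball and bias at most $k^{-1+\varepsilon}$.*

*Proof.* A source has its evidence in a given ball and satisfies $|Y_i|\le(\log k)/k$ with probability at least $c(\log k)/k$. So w.h.p. each ball contains such a source. The resulting packet has bias at most $\|\alpha\|_1\le C(\log k)/k$. □

*Proof of Theorem 1.* If $\rho\ge m$, then $\gamma_d(m)\le1$ and Lemma 3 suffices. Otherwise apply Lemma 2 with $t=T$, for which $r=r_{T-2}<\rho<m$. We have $dm=\mathsf{cost}(r)+T(\rho-r)$ and $Q=Tr-\mathsf{cost}(r)$. Thus $dm+Q=T\rho$, and $mT/(dm+Q)=\gamma_d(m)$. □

### 3.2. Lower Bound

The construction above uses one special arrangement of evidence. The next theorem shows that no other arrangement gives a better exponent for $d=1$, and that little can be gained in higher dimensions.

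**Theorem 2.** *The following statements hold for every kernel and every $\varepsilon>0$.*

*(a) If $d=1$ and $m\ge2$, then w.h.p. $\mathrm{OPT}\ge k^{-\gamma_1(m)-\varepsilon}$.*

*(b) If $d\ge2$ and $m$ is sufficiently large in terms of $d$, then w.h.p. $\mathrm{OPT}\ge k^{-\gamma_d^+(m)-\varepsilon}$. Here $\gamma_d^+(m)$ depends only on $d$ and $m$, and $\gamma_d^+(m)-\gamma_d(m)\to d/(d+1)$ as $m\to\infty$.*

We use four lemmas. The first, proved in Appendix A.1, says that a kernel cannot conceal the moments of a measure with few atoms, however close together the atoms are.

**Lemma 4.** *For every multi-index $J$ there is a constant $C$ such that every signed measure $\nu$ supported on at most $2m$ points of $\Omega$ satisfies $|\int x^J\,d\nu|\le C\|K*\nu\|_{L^2(w)}$.*

In what follows, $S$ is a packet with fixed indices, and $\mathbf x=(x_1,\dots,x_m)$ is its evidence.

**Lemma 5.** *Let $\Psi$ be an $r\times m$ matrix that depends only on $\mathbf x$ and has an $r\times r$ minor of absolute value $V>0$. Then $\Pr[\|\Psi\alpha\|_\infty\le\delta\mid\mathbf x]\le C\delta^r/V$.*

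*Proof.* Given $\mathbf x$, the vector $\Psi\alpha$ is Gaussian with covariance $\sigma^2\Psi A^2\Psi^\top\succeq c\,\Psi\Psi^\top$. By Cauchy–Binet, $\det(\Psi\Psi^\top)\ge V^2$. The density is therefore at most $C/V$. □

For $r\le m$, let $V_r$ be the largest absolute value of an $r\times r$ minor of $(x_i^{J_j})_{j\le r,\,i\le m}$. Then $V_1=1$, and $V_r>0$ almost surely. By (1) and Lemmas 4 and 5,

$$\Pr[\mathsf{bias}(S)\le\delta\mid\mathbf x]\le C\delta^r/V_r .\tag{5}$$

For $d=1$ these minors factor into differences of squares. For $d\ge2$ we rely instead on the next two lemmas, the first of which is proved in Appendix A.2. We write $|E|$ for the volume of a set $E$.

**Lemma 6.** *Let $t\ge2$ be even, $r=r_t$, $q=\mathsf{cost}(r)$ and $\varepsilon>0$. Every compact $E\subseteq\Omega$ of positive volume contains points $z_1,\dots,z_r$ with*

$$\big|\det(z_i^{J_j})_{i,j\le r}\big|\ge c\,|E|^{q/d+\varepsilon},$$

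*where $c$ does not depend on $E$.*

**Lemma 7.** *Let $t,r,q$ be as in Lemma 6, with $r<m$. Then $\mathbb E[V_r^{-b/q}]<\infty$ for all $0\le b<d(m-r)$.*

*Proof.* Write $\varphi(x)=(x^{J_j})_{j\le r}$. For an $r$-element set $I\subseteq\{1,\dots,m\}$, let $D_I=|\det(\varphi(x_i))_{i\in I}|$. Let $E_I$ be the set of $x\in\Omega$ for which $\varphi(x)$ is a linear combination of $(\varphi(x_i))_{i\in I}$ with coefficients in $[-1,1]$. This set is compact and depends only on $(x_i)_{i\in I}$.

Any $r$ points of $E_I$ have determinant at most $r!\,D_I$ in absolute value. If $D_I\le z^q$, Lemma 6 therefore gives $|E_I|\le Cz^{q/(q/d+\varepsilon)}$.

If $I$ maximizes $D_I$, then Cramer's rule shows that the other $m-r$ points all lie in $E_I$. For each fixed $I$, those points are independent of $E_I$. A union bound over $I$ yields

$$\Pr[V_r^{1/q}\le z]\le Cz^{(m-r)q/(q/d+\varepsilon)} .$$

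For small $\varepsilon$ this exponent exceeds $b$, which proves the lemma. □

*Proof of Theorem 2.* Suppose that, for some $\lambda$,

$$\Pr[\mathsf{bias}(S)\le\delta]\le C\delta^\lambda\qquad\text{for all }\delta>0.\tag{6}$$

There are at most $Ck^m$ packets, so a union bound shows that w.h.p. $\mathrm{OPT}\ge k^{-\gamma}$ for any fixed $\gamma>m/\lambda$. It remains to prove (6) for suitable $\lambda$.

**The case of scalar evidence.** Let $\Delta=\prod_{i<j}|x_i^2-x_j^2|$. The minors defining $V_r$ are Vandermonde determinants in the numbers $x_i^2$. Their maximum absolute value is at least their geometric mean, and each pair of indices lies in a fraction $r(r-1)/(m(m-1))$ of the $r$-element sets. Hence

$$V_r\ge\Delta^{\mathsf{cost}(r)/(m(m-1))}.\tag{7}$$

Fix $1\le\lambda<\rho$. Since $\mathsf{cost}(m)\ge m$, we have $\rho\le m$. We may therefore take a weighted geometric mean of (5) at $r=\lfloor\lambda\rfloor$ and $r=\lfloor\lambda\rfloor+1$. Together with (7), this gives

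$$\Pr[\mathsf{bias}(S)\le\delta]\le C\delta^\lambda\,\mathbb E[\Delta^{-b}],\qquad b=\frac{\mathsf{cost}(\lambda)}{m(m-1)}<\frac1{m-1}.$$

Choose $a$ with $\max\{1/2,bm/2\}<a<m/(2(m-1))$. In particular, $a<1$. Put $\Delta_i=\prod_{j\ne i}|x_i^2-x_j^2|\le1$. Since $\prod_i\Delta_i=\Delta^2$, the inequality of arithmetic and geometric means gives $\Delta^{-b}\le\frac1m\sum_i\Delta_i^{-a}$.

As $1/2<a<1$, scaling shows that $\int_{\mathbb R}|x^2-u^2|^{-a}\,du=C|x|^{1-2a}$ for $x\neq0$. Therefore

$$\mathbb E[\Delta_i^{-a}]\le C\int_{-1}^1|x|^{-(2a-1)(m-1)}\,dx<\infty,$$

because $(2a-1)(m-1)<1$. We have shown that

$$\Pr[\mathsf{bias}(S)\le\delta]\le C\delta^\lambda\qquad\text{for every }\lambda\in[1,\rho).\tag{8}$$

Taking $\lambda$ close to $\rho$ proves (a).

**The case of multi-dimensional evidence.** Let $R=r_T$. By (2) and (3), $R=o(m)$, so $R<m$ for large $m$. Define $\rho^-<\rho$ by $\mathsf{cost}(\rho^-)=d(m-R)$, and set $\gamma_d^+(m)=m/\rho^-$. Let

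$$W=\min_{t\in\{2,4,\dots,T\}}V_{r_t}^{1/\mathsf{cost}(r_t)} .$$

By Lemma 7, $\mathbb E[W^{-b}]<\infty$ for $0\le b<d(m-R)$. Also, $V_{r_t}\ge W^{\mathsf{cost}(r_t)}$ for $t=0,2,\dots,T$.

Fix $1\le\lambda<\rho^-$. It lies in an interval $[r_t,r_{t+2}]$ with $t+2\le T$, and $\mathsf{cost}$ is affine on that interval. A weighted geometric mean of (5) at the two endpoints gives

$$\Pr[\mathsf{bias}(S)\le\delta]\le C\delta^\lambda\,\mathbb E[W^{-\mathsf{cost}(\lambda)}]\le C\delta^\lambda .$$

Taking $\lambda$ close to $\rho^-$ proves the bound in (b).

Finally, let $m\to\infty$. Since $R=o(m)$, equation (2) shows that $\rho^-\sim\rho\sim R$ and that the slope of $\mathsf{cost}$ is $(1+o(1))T$ throughout $[\rho^-,\rho]$. So $\rho-\rho^-\sim dR/T$, and by (3),

$$\gamma_d^+(m)-\gamma_d(m)=\frac m\rho\cdot\frac{\rho-\rho^-}{\rho^-}\sim\frac T{d+1}\cdot\frac dT=\frac d{d+1}.\qquad\square$$

### 3.3. Comparison with the Whole Pool

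Halpern and Procaccia evaluate a procedure by the ratio between its bias and that of the whole pool. Call the model *symmetric* if the evidence density is even and $f^\star$ is odd. Their experimental setting with uniform evidence, a linear ground truth and Gaussian noise is symmetric.

**Corollary 1.** *Let the model be symmetric, and let $d=1$, $m\ge3$ and $\varepsilon>0$. For every kernel, w.h.p.*

$$\frac{\mathrm{MIN}}{\mathrm{ALL}}\ge k^{1/2-1/\rho-\varepsilon}\ge k^{1/18-\varepsilon}.$$

*For every smooth kernel, w.h.p.*

$$k^{1/2-\gamma_1(m)-\varepsilon}\le\frac{\mathrm{OPT}}{\mathrm{ALL}}\le k^{1/2-\gamma_1(m)+\varepsilon}.$$

The denominator is handled by a routine lemma, proved in Appendix A.3.

**Lemma 8.** *In a symmetric model, for every kernel and $\varepsilon>0$, w.h.p. $k^{-1/2-\varepsilon}\le\mathrm{ALL}\le k^{-1/2+\varepsilon}$.*

*Proof of Corollary 1.* By (8) and a union bound over the $k$ blocks, w.h.p. $\mathrm{MIN}\ge k^{-1/\rho-\varepsilon/2}$. For $m\ge3$ we have $\rho\ge9/4$. The first claim now follows from Lemma 8, and the second from Lemma 8 and Theorems 1 and 2. □

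### 3.4. Lower Bounds That Do Not Depend on Packet Size

Our construction needs a smooth kernel and the freedom to pick sources with nearly equal evidence. Giving up either one can stop the exponent from growing.

**Theorem 3.** *Let $K$ be the Matérn kernel of integer order $p>d/2$, let $\gamma^*=\max\{1,2p/d-1/2\}$, and let $\varepsilon>0$. For every $m\ge2$, w.h.p. $\mathrm{OPT}\ge k^{-\gamma^*-\varepsilon}$. For every sufficiently large $m$, w.h.p. $\mathrm{OPT}\le k^{-\gamma^*+\varepsilon}$.*

For example, the kernel $e^{-|x|}$ on the line has $p=1$, so its limiting exponent is $3/2$.

Call a packet *$\tau$-separated* if $|x_i-x_j|\ge\tau$ for all $i\ne j$.

**Theorem 4.** *Let $\tau>0$ be small enough that $\Omega$ contains $m$ balls at mutual distance at least $\tau$. For every kernel and $\varepsilon>0$, w.h.p. the smallest bias of a $\tau$-separated packet lies between $k^{-1-\varepsilon}$ and $k^{-1+\varepsilon}$.*

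Both proofs recover the coefficients $\alpha_i$ one at a time. Let $h_i$ be the minimum of $1$, $|x_i|$, and the numbers $|x_i\pm x_j|$ for $j<i$.

**Lemma 9.** *Let $s>0$, and let $\mathcal X\subseteq\Omega^m$ be measurable. Suppose that for almost every $\mathbf x\in\mathcal X$ there is an upper triangular $m\times m$ matrix $\Psi$ such that $|\Psi_{ii}|\ge ch_i^s$ for all $i$, and $\|\Psi\alpha\|_\infty\le C\,\mathsf{bias}(S)$ for all $y$. Then, for every $\varepsilon>0$, w.h.p. all packets with evidence in $\mathcal X$ have bias at least $k^{-\max\{1,s/d\}-\varepsilon}$.*

*Proof.* Fix $0<\theta<\min\{1,d/s\}$. Apply Lemma 5 to the rows $i$ with $h_i^s>\delta$, using their principal minor. For almost every $\mathbf x\in\mathcal X$, we obtain

$$\Pr[\mathsf{bias}(S)\le\delta\mid\mathbf x]\le C\prod_i\min\{1,\delta/h_i^s\}\le C\delta^{m\theta}\prod_ih_i^{-s\theta}.$$

Since $s\theta<d$, we have $\mathbb E[h_i^{-s\theta}\mid x_1,\dots,x_{i-1}]\le C$. So the expected number of packets with evidence in $\mathcal X$ and bias at most $\delta$ is at most $C(k\delta^\theta)^m$. For the stated threshold, this tends to zero once $\theta$ is close enough to $\min\{1,d/s\}$. □

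*Proof of Theorem 3.* Put $s=2p-d/2$, so that $\gamma^*=\max\{1,s/d\}$. If $s\le d$, the upper bound follows from Lemma 3. Otherwise apply Lemma 2 with a fixed $t<s$ close to $s$. The numbers $r$ and $Q$ do not depend on $m$, so $mt/(dm+Q)\to t/d$ as $m\to\infty$.

For the lower bound, let $L=(1-\nabla^2)^p$. In the sense of distributions, $LK$ is a positive multiple of the point mass at the origin. Fix a smooth function $\psi$ with $\psi(0)=1$, supported in a ball about the origin of radius less than one. Take the radius so small that $w\ge c$ on the sum of $\Omega$ and this ball. Put $\psi_i(x)=\psi((x-x_i)/h_i)$. Then

$$\Big|\int\psi_i\,d\nu_S\Big|=C\,\Big|\int(K*\nu_S)\,L\psi_i\,dx\Big|\le C\,\mathsf{bias}(S)\,\|L\psi_i\|_{L^2}\le Ch_i^{-s}\,\mathsf{bias}(S).$$

The function $\psi_i$ equals one at $x_i$, and it vanishes at $-x_i$ and at $\pm x_j$ for $j<i$. So Lemma 9 applies with $\mathcal X=\Omega^m$ and $\Psi_{ij}=h_i^s(\psi_i(x_j)+\psi_i(-x_j))$. □

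*Proof of Theorem 4.* The upper bound is Lemma 3. For the lower bound, let $\mathcal X$ be the set of $\tau$-separated configurations, and discard the null set on which some $h_i$ vanishes. For $j<i$, put $B_{ij}=x_ix_i^\top-x_jx_j^\top$. With $u=x_i-x_j$ and $v=x_i+x_j$, we have $B_{ij}=(uv^\top+vu^\top)/2$, so its Frobenius norm is at least $|u||v|/\sqrt2$. Define

$$g_i(x)=\prod_{j<i}\Big\langle xx^\top-x_jx_j^\top,\ \frac{B_{ij}}{\|B_{ij}\|_F}\Big\rangle .$$

This is an even polynomial with bounded degree and coefficients, so Lemma 4 gives $|\sum_j\alpha_jg_i(x_j)|\le C\,\mathsf{bias}(S)$. It vanishes at $x_j$ for $j<i$.

By separation, at most one index $j$ has $|x_i+x_j|<\tau/2$. Hence $g_i(x_i)=\prod_{j<i}\|B_{ij}\|_F\ge ch_i$. Lemma 9 now applies with $s=1$ and $\Psi_{ij}=g_i(x_j)$. □

## 4. Discussion

The qualitative conclusion of Halpern and Procaccia extends to kernel regression: a well-chosen packet can be far less biased than the pool it came from. For smooth kernels and scalar evidence, however, doubling the exponent requires roughly quadrupling the packet size.

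Small bias also has a price. The packets of Lemma 1 consist of sources that offer almost no evidence, and Theorem 4 shows that any exponent above one requires sources with nearly equal evidence. Moreover, Theorems 1–4 never assume that $f^\star$ is unbiased, so a nearly unbiased packet says little about the pool. In practice, a bias measure of this kind should be paired with a requirement of comprehensiveness.

Our analysis leaves a gap of about $d/(d+1)$ in the exponent for $d\ge2$ and large $m$, and it does not settle small $m$ in those dimensions. It also keeps $m$, the kernel and the ridge parameter fixed, and its constants may deteriorate quickly with $m$. Finally, Theorem 1 is an existence result. Exhaustive search finds its packet among $O(k^m)$ candidates, and we do not know which exponents are achievable in time nearly linear in $k$.

## References

Aoyagi, M. Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation. *International Journal of Pure and Applied Mathematics*, 52, 2009.

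Aoyagi, M. A Bayesian learning coefficient of generalization error and Vandermonde matrix-type singularities. *Communications in Statistics: Theory and Methods*, 39, 2010.

Gressman, P. T. On the Oberlin affine curvature condition. *Duke Mathematical Journal*, 168, 2019. arXiv:1709.01903.

Halpern, D. and Procaccia, A. Unbiased information packets. Manuscript.

Karmarkar, N., Karp, R. M., Lueker, G. S., and Odlyzko, A. M. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23, 1986.

Kergin, P. A natural interpolation of $C^K$ functions. *Journal of Approximation Theory*, 29, 1980.

Kurumadani, Y. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785, 2026.

Littlestone, N. and Warmuth, M. K. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

Radon, J. Zur mechanischen Kubatur. *Monatshefte für Mathematik*, 52, 1948.

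# Appendix

## A. Missing Proofs

### A.1. Proof of Lemma 4

Let $M=2m$, and let $\nu$ be supported on $z_0,\dots,z_{M-1}\in\Omega$. Write $\|\nu\|=\max_{|J|<M}|\int x^J\,d\nu|$, and let $\hat\nu(\omega)=\int e^{\mathrm i\omega\cdot x}\,d\nu(x)$ for $\omega\in\mathbb C^d$.

Let $D_j$ be the divided difference of $\zeta\mapsto e^{\mathrm i\zeta}$ at $\omega\cdot z_0,\dots,\omega\cdot z_j$, with repeated nodes allowed. The Hermite–Genocchi formula bounds $|D_j|$ by $1/j!$ times the maximum modulus of the $j$th derivative on the convex hull of the nodes. So $|D_j|\le e^{\sqrt d\,|\operatorname{Im}\omega|}$. By Newton's interpolation formula,

$$e^{\mathrm i\omega\cdot x}=\sum_{j<M}D_j\prod_{\ell<j}\big(\omega\cdot(x-z_\ell)\big)\qquad\text{for }x\in\{z_0,\dots,z_{M-1}\}.$$

The right side is a polynomial in $x$ of degree less than $M$. Integrating against $\nu$ gives

$$|\hat\nu(\omega)|\le C(1+|\omega|)^Me^{\sqrt d\,|\operatorname{Im}\omega|}\,\|\nu\|.\tag{9}$$

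By Cauchy's estimates, every fixed moment of $\nu$ is at most $C\|\nu\|$ in absolute value. It therefore suffices to prove that $\|\nu\|\le C\|K*\nu\|_{L^2(w)}$.

Suppose that this fails. Then there are such measures $\nu_n$ with $\|\nu_n\|=1$ and $\|K*\nu_n\|_{L^2(w)}\to0$. By (9) and Montel's theorem, we may assume that $\hat\nu_n$ converges locally uniformly to an entire function $F$. The derivatives at the origin converge too, so $F\not\equiv0$.

Take a nonzero, real, even, smooth function $\psi$ of compact support, and let $\chi=\psi*\psi$. Make the support so small that $w\ge c$ on $\Omega+\operatorname{supp}\chi$. The functions $\chi*\nu_n$ are supported in this compact set, and by (9) and Fourier inversion they are uniformly bounded. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int_{\mathbb R^d}|\hat\nu_n|^2\,\hat\psi^{\,2}\,\kappa\,d\omega=\int(K*\nu_n)(\chi*\nu_n)\,dx\longrightarrow0 .$$

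Fatou's lemma gives $\int|F\hat\psi|^2\kappa\,d\omega=0$. But $F\hat\psi$ is a nonzero entire function, so it is nonzero almost everywhere on $\mathbb R^d$. Since $\kappa$ is a probability density, this is a contradiction. □

### A.2. Proof of Lemma 6

In this proof we write a point as $(\xi,x')\in\mathbb R\times\mathbb R^{d-1}$. We treat two families of monomials together. The *full family* consists of all monomials of degree at most $t$, for any integer $t\ge0$. The *even family*, for even $t$, consists of those of even degree.

For either family, let $e$ be the sum of the exponents of $\xi$ over its members. By symmetry, every variable gives the same sum, so $e=q/d$ for the even family. We prove by induction on $d$ that, for every $\varepsilon>0$, some points of $E$ give a determinant of absolute value at least $c|E|^{e+\varepsilon}$.

*Choosing slices.* Let $v=|E|$. If $d=1$, put $B=E$ and $h=v$. If $d\ge2$, let $E_a=\{x':(a,x')\in E\}$ and $B_u=\{a:|E_a|\ge u\}$. Then $v=\int_0^{2^{d-1}}|B_u|\,du$, and the range $u<v/4$ contributes at most $v/2$. So there is a $u\in[v/4,2^{d-1}]$ for which $B=B_u$ and $h=|B|$ satisfy

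$$hu\ge\frac{v}{2\log(2^{d+1}/v)}.\tag{10}$$

Let $h'=h/(4t+4)$. Choose $a_0,\dots,a_t\in B$ successively so that $|a_\ell|\ge h'$ and $\big||a_\ell|-|a_i|\big|\ge h'$ for $i<\ell$. This is possible because the excluded set always has measure at most $(4t+2)h'<h$.

*Changing basis.* The full family consists of the monomials $\xi^\ell(x')^{J}$ with $0\le\ell\le t$ and $|J|\le t-\ell$. Replace each of them by

$$(x')^{J}\prod_{i<\ell}(\xi-a_i).$$

The even family consists of the monomials $\xi^{2\ell+\pi(J)}(x')^{J}$ with $0\le\ell\le t/2$ and $|J|\le t-2\ell$, where $\pi(J)\in\{0,1\}$ is the parity of $|J|$. Replace each of them by

$$(x')^{J}\,\xi^{\pi(J)}\prod_{i<\ell}(\xi^2-a_i^2).$$

Both changes of basis are triangular with unit diagonal, so they preserve the determinant.

*Choosing points.* Group the new basis functions by $\ell$. In the slice $\xi=a_\ell$ of $E$, place as many points as group $\ell$ has functions. Group $\ell$ vanishes on the slices $\xi=a_i$ with $i<\ell$, so the evaluation matrix is block triangular.

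On its own slice, each basis function equals $(x')^J$ times a constant. This constant has absolute value at least $(h')^j$, where $j$ is the exponent of $\xi$ in the original monomial. Taking these constants out of the diagonal blocks contributes a factor of at least $(h')^e$. For $d=1$ the blocks have size one, and the proof is complete.

For $d\ge2$, what remains of each diagonal block is the evaluation matrix of a full family in $d-1$ variables, on a compact set $E_{a_\ell}$ of volume at least $u$. Choose its points by the induction hypothesis, with $\varepsilon'$ in place of $\varepsilon$. The exponents of these families add up to the total exponent of the second variable in the original family, which is $e$. There are at most $t+1$ blocks, so the determinant has absolute value at least

$$c\,(hu)^e\,u^{(t+1)\varepsilon'} .$$

By (10) and $u\ge v/4$, this is at least $cv^{e+\varepsilon}$ when $\varepsilon'$ is small enough. □

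### A.3. Proof of Lemma 8

Let $n=km$ and $K_x=K(\cdot-x)$. Since $K_x$ has norm one in $\mathcal H$, the norm of $\mathcal H$ dominates the supremum norm. Define

$$\Lambda_n=\frac1n\sum_iK_{X_i}\otimes K_{X_i},\qquad b_n=\frac1n\sum_iY_iK_{X_i},$$

and let $\Lambda$ and $b$ be their expectations. The fit to the whole pool is $f_n=(\Lambda_n+\eta I)^{-1}b_n$. By independence, $\mathbb E\|\Lambda_n-\Lambda\|_{\mathrm{HS}}^2$ and $\mathbb E\|b_n-b\|_{\mathcal H}^2$ are $O(1/n)$. The resolvent identity then gives $\mathbb E\|f_n-f_\infty\|_{\mathcal H}^2=O(1/n)$, where $f_\infty=(\Lambda+\eta I)^{-1}b$.

The function $f_\infty$ is the unique minimizer of $\mathbb E(f(X)-Y)^2+\eta\|f\|_{\mathcal H}^2$. In a symmetric model this objective is unchanged when $f(x)$ is replaced by $-f(-x)$, so $f_\infty$ is odd. Hence $\mathrm{ALL}\le\|f_n-f_\infty\|_{\mathcal H}$, and Markov's inequality gives the upper bound.

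For the lower bound, take a nonzero, real, even, smooth function $\psi$ supported in $\Omega$, and let $g=K*\psi\in\mathcal H$. Since $\psi$ is even,

$$|\langle f_n,g\rangle_{\mathcal H}|=\Big|\int f_n\psi\,dx\Big|\le C\cdot\mathrm{ALL}.$$

Put $g_n=(\Lambda_n+\eta I)^{-1}g$. Given the evidence, $\langle f_n,g\rangle=\frac1n\sum_iY_i\,g_n(X_i)$ is Gaussian with variance $\sigma^2\langle g_n,\Lambda_ng_n\rangle/n$. The inner product in this variance converges in probability to $\|\Lambda^{1/2}(\Lambda+\eta I)^{-1}g\|^2$, which is positive unless $\Lambda g=0$.

If $\Lambda g=0$, then $\mathbb E\,g(X)^2=0$, so $g$ vanishes on $\Omega$. This is impossible, because $\int g\psi\,dx=\int\hat\psi^{\,2}\kappa\,d\omega>0$. The conditional variance is therefore at least $c/n$ w.h.p., and

$$\Pr[\mathrm{ALL}\le k^{-1/2-\varepsilon}]\le Ck^{-\varepsilon}+o(1).\qquad\square$$
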